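# On the Time to Reach the Implicit Geometry of Cross-Entropy Parameterizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Class-dependent and label-dependent temperatures (CDT and LDT) are two modifications of the cross-entropy (CE) loss for label-imbalanced data. Behnia, Kini, Vakilian and Thrampoulidis computed their max-margin geometries in the unconstrained features model, and observed that training approaches them slowly when the imbalance ratio $R$ is large. We determine how far this description can be made to hold in finite time. For a fixed number of classes, gradient flow from an orthogonal initialization converges to the predicted geometry under all three losses. The time required is polynomial in $R$ for LDT with square-root tuning, exponential in a power of $R$ for CE, and *doubly exponential* for CDT. For CDT we find the exact constant in the top exponent. Until then the flow holds a different geometry, with different angles and a different threshold for minority collapse. A doubly exponential lower bound also holds for wide Gaussian initializations, and on open sets of initializations under any loss weights and additive logit adjustments.

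## 1 Introduction

Multiplicative logit adjustments change the solution that overparameterized training selects on imbalanced data [YCZC20, KPOT21, LJIY22]. Behnia et al. [BKVT23] made this change explicit for learned features. In the unconstrained features model (UFM), they solved the cost-sensitive SVM (CS-SVM) associated with the CDT and LDT losses. This gives every norm and angle in terms of the imbalance ratio $R$ and the temperature ratio $\Delta=R^\gamma$.

These formulas concern infinite training time. In the experiments of [BKVT23], agreement with them deteriorates as $R$ and $\gamma$ grow. That work leaves open whether training reaches the global CS-SVM minimizer, and whether it can be accelerated. The natural strengthening would be a guarantee that the formulas hold after a time polynomial in $R$, or at worst exponential. We show that for CDT no such guarantee exists.

**Contributions.** We follow gradient flow over its whole trajectory, starting from orthonormal classifiers and zero embeddings.

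1. The flow converges to the geometry of [BKVT23]. It takes time $R^{O(1)}$ for LDT with $\Delta=\sqrt R$, time $\exp(R^{\Theta(1)})$ for CE, and time $\exp\exp(\Theta(R))$ for CDT with $\Delta=\sqrt R$ (Thm. 1).
2. For CDT and every $\gamma>0$, we determine $\log\log$ of the time at which the majority angle takes a given value, up to a factor $1+o(1)$ (Thm. 2).
3. Doubly exponential lower bounds persist without symmetry of the initialization (Thm. 3). They also hold near every obtuse arrangement of the majority classes, under arbitrary weights and additive adjustments (Thm. 4).

**Example.** Take five majority classes, five minority classes and $\Delta=\sqrt R$. For large $R$, the CDT geometry has orthogonal majority classifiers. Gradient flow instead brings their cosines to $-1/4$ within unit time. The cosines then climb to $-1/9$, their value for balanced data, only at time $\exp\exp\big((0.290\ldots+o(1))R\big)$. With the same data, temperatures and initialization, LDT settles in polynomial time.

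**Related works.** Neural collapse was discovered in [PHD20] and modeled by the UFM in [MPP20, FHLS21]. The max-margin geometry of CE under imbalance is due to [TKVB22]. For fixed data, linear classifiers converge in direction at a logarithmic rate [SHN+18], and homogeneous models converge to KKT directions [LL20, JT20]. Mor and Carmon [MC25] prove limitations of CDT with fixed features, which concern the limiting classifier itself.

The closest dynamical result is by Garrod, Keating and Thrampoulidis [GKT25]. For CE on balanced data, they prove convergence from Hadamard initializations and note that unfavorable ones can linger near saddles arbitrarily long. We fix one initialization and find how the delay depends on the imbalance and the loss. Zhao and Thrampoulidis [ZT26] compute learning times under imbalance for the reweighted square loss. To our knowledge, no bounds on the time to reach the CDT or LDT geometry were known.

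We borrow two ideas. The reduction to a few spectral modes follows [SMG14, GKT25, ZT26]. Lemma D.1 is a quantitative form of the margin monotonicity of Lyu and Li [LL20], which also controls the motion of the direction in [JT20, LLWA21].

**Notation.** Norms are Euclidean or Frobenius, and $\ell=\ell(t):=\log(e+t)$. Asymptotics refer to $R\to\infty$, and $R$ is always assumed large. Constants $C$ may change from line to line. They may depend on $k$, $\gamma$ and other fixed parameters, but never on $R$, $d$ or $t$. Error terms are uniform over the stated time ranges.

## 2 Background

There are $k=2m$ classes, with $m\ge2$ fixed. The $m$ majority classes (group 1) have $R$ examples each and temperature $\delta_c=1$. The $m$ minority classes (group 2) have one example each and $\delta_c=1/\Delta$, where $\Delta=R^\gamma$ and $\gamma\ge0$ is fixed.

The UFM trains $\theta=(W,H)$, whose columns are classifiers $w_c$ and embeddings $h_i$ in $\mathbb R^d$, $d\ge k$. The loss is $\mathcal L=\sum_i\log(1+\sum_{c\ne y_i}e^{-M_{ic}})$, with margins

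$$
\text{CDT: } M_{ic}=(\delta_{y_i}w_{y_i}-\delta_cw_c)^Th_i,\qquad \text{LDT: } M_{ic}=\delta_{y_i}(w_{y_i}-w_c)^Th_i. \tag{1}
$$

Both are CE when $\gamma=0$. The CS-SVM is

$$
\mathrm p_*=\min\tfrac12\|\theta\|^2\quad\text{subject to } M_{ic}\ge1\text{ for all } i \text{ and } c\neq y_i. \tag{2}
$$

**Prior art: The CS-SVM geometry.** Fix orthonormal vectors $e_1,\dots,e_k$. Let $\bar e_j$ be $m^{-1/2}$ times their sum over group $j$, and put $f_c=e_c-\bar e_j/\sqrt m$ for $c$ in group $j$. Let $\lambda=1/\Delta$ for CDT and $\lambda=1$ for LDT, and set

$$
\nu=\sqrt{1+\lambda^2},\qquad u=(\bar e_1-\lambda\bar e_2)/\nu,\qquad u'=(\lambda\bar e_1+\bar e_2)/\nu .
$$

Consider the following configurations, where $y_i=c$:

$$
\begin{aligned}
\text{majority: }\ & w_c=x_1f_c+\frac{au+\sigma\lambda u'}{\nu\sqrt m},&& h_i=\frac1{\sqrt R}\Big(v_1f_c+\frac{b_1u}{\sqrt m}\Big),\\
\text{minority: }\ & w_c=x_2f_c+\frac{-\lambda au+\sigma u'}{\nu\sqrt m},&& h_i=v_2f_c-\frac{b_2u}{\sqrt m}.
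\end{aligned} \tag{3}
$$

The scalars $x_j,v_j$ separate the classes within group $j$, while $a,b_1,b_2$ separate the two groups. Define

$$
\alpha_1=R^{-1/2},\quad \alpha_2=\Delta^{-1},\quad \kappa_1=\nu,\quad \kappa_2=\nu/\lambda,\quad \beta_j=\kappa_j\alpha_j. \tag{4}
$$

**Proposition 1** ([BKVT23, Thm. 1], in these coordinates). *Up to an orthogonal transformation, the minimizer $\theta^*$ of (2) is (3) with*

$$
\sigma=0,\qquad x_j=v_j=\alpha_j^{-1/2},\qquad a=a_*:=(\beta_1^{-2}+\beta_2^{-2})^{1/4},\qquad b_j=b_j^*:=(\beta_ja_*)^{-1}.
$$

*In particular, $\mathrm p_*=(m-1)(\sqrt R+\Delta)+a_*^2$.*

For LDT the cited theorem assumes that $R/\Delta^2$ is rational. Our LDT proofs use only the formula for $\theta^*$.

In (3), any two majority classifiers satisfy

$$
\cos(w_{\rm maj},w'_{\rm maj})=\frac{\chi-1}{\chi+m-1},\qquad \chi:=\frac{a^2+\sigma^2\lambda^2}{\nu^2x_1^2}. \tag{5}
$$

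At $\theta^*$ we have $\chi\to2^{-3/2}$ for CE, and $\chi\to1$ for CDT with $\gamma>0$.

**Open problem: Finite training time.** Does training reach $\theta^*$? If so, how does the time depend on $R$ and on the loss?

## 3 A Finite-Time View

We study the gradient flow $\dot\theta=-\nabla\mathcal L(\theta)$. Unless stated otherwise, it begins at the *orthogonal start* $w_c(0)=e_c$, $H(0)=0$.

**Definition 1** (Settling time). A point $\theta$ is *$\varepsilon$-close* if, after an orthogonal transformation of $\mathbb R^d$ and a common positive rescaling, each of its columns is within relative error $\varepsilon$ of the same column of $\theta^*$. The settling time $S_\varepsilon$ is the infimum of the times after which $\theta(t)$ is always $\varepsilon$-close.

Thus all norm ratios and cosines are accurate to $O(\varepsilon)$ after time $S_\varepsilon$.

In (3), an example of group $j$ has margin $A_j$ against the other classes of its group, and margin $D_j$ against the other group, where

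$$
A_j=\alpha_jx_jv_j,\qquad B_j=\beta_jab_j,\qquad D_j=\frac{(m-1)A_j+B_j}{m}.
$$

The corresponding softmax probabilities are $p_j=e^{-A_j}/Z_j$ and $q_j=e^{-D_j}/Z_j$, with $Z_j=1+(m-1)e^{-A_j}+me^{-D_j}$. Let $N_1=mR$ and $N_2=m$.

**Lemma 1** (Reduced flow). *The flow has the form (3) with $\sigma=1$, $x_j=\cosh r_j$, $v_j=\sinh r_j$ and $a=(1+b_1^2+b_2^2)^{1/2}$, where $r_j(0)=b_j(0)=0$ and*

$$
\dot r_j=N_j\alpha_j(p_j+q_j),\qquad \dot b_j=N_j\beta_jq_ja. \tag{6}
$$

*Consequently,*

$$
\frac{db_j}{dr_j}=\kappa_j\varphi_ja,\qquad \varphi_j:=\frac1{1+e^{-(A_j-B_j)/m}}. \tag{7}
$$

**CDT vs LDT.** Equation (7) shows where the losses differ. Initially $\varphi_1\approx1/2$, so $b_1$ falls behind $x_1\approx e^{r_1}/2$. Later $\varphi_1\approx1$, and $b_1$ recovers at the relative rate $\kappa_1a/b_1-1$. For CE and LDT this rate is at least $\sqrt2-1$. For CDT, $\kappa_1=\sqrt{1+\Delta^{-2}}$ and the rate tends to zero with $R$. Moreover, the clock $r_1$ advances only like $\frac12\log\log t$.

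## 4 Settling Times

Our main result separates the three losses. All proofs are in the appendices.

**Theorem 1.** *Fix $\varepsilon>0$, sufficiently small in terms of $k$. The following hold.*

**(i) [LDT]** *If $\gamma=1/2$, then $S_\varepsilon\le R^C$. For every $\gamma\ge0$, $S_\varepsilon\le\exp(R^C)$.*

**(ii) [CE]** *$\exp(R^{1/6})\le S_\varepsilon\le\exp(R^C)$.*

**(iii) [CDT]** *If $\gamma\ge1/2$, then $\log\log S_\varepsilon=\Theta(R)$. If $0<\gamma<1/2$, then*

$$
\log\log S_\varepsilon=\big(\min\{\tfrac12,1-2\gamma\}+o(1)\big)R^{2\gamma}\log R .
$$

**Angles along the way.** For $z\in(0,1)$, let $T_z$ be the first time $t\ge1$ at which $\chi=z$. As $z$ ranges over $(0,1)$, the cosine (5) ranges from $-1/(m-1)$ to the predicted value $0$.

**Theorem 2.** *For CDT with fixed $\gamma>0$ and $z\in(0,1)$, we have $\chi(1)=o(1)$ and*

$$
\log\log T_z=(1+o(1))\times
\begin{cases}
\min\{\frac12,1-2\gamma\}\,R^{2\gamma}\log R,&\gamma<\frac12,\\[4pt]
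R\displaystyle\int_0^z\frac{2m^2s\,ds}{m^2s^2+(m-1+s)^2},&\gamma=\frac12,\\[8pt]
R\displaystyle\int_0^z\frac{2m^2s\,ds}{(m-1+s)^2},&\gamma>\frac12 .
\end{cases}
$$

So for a doubly exponential time, the majority classifiers are close to a centered regular simplex of their own. The integral in the middle case gives the constant in the example of Sec. 1, where $m=5$ and $z=1/2$.

**Remark 1.** A learning-rate schedule for the flow changes its speed but not its path. By Lemma A.1(a), at $\theta(T_z)$ the loss is at most $R^C/T_z$ and the squared norm is at least $(\log T_z)/C$. Every schedule therefore needs exponentially large parameters and a doubly exponentially small loss.

**Minority collapse.** At $\theta^*$, the CDT minority classifiers collapse as $R\to\infty$ exactly when $\gamma<1/6$ [BKVT23]. Before convergence the threshold is different.

**Corollary 2.1.** *Consider CDT with $0<\gamma<1/4$, at times $R^C\le t\le\exp\exp(R^{2\gamma})$ for a suitable $C$. The cosine between minority classifiers tends to $1$ if $\gamma<1/12$, and to $-1/(m-1)$ if $\gamma>1/12$.*

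**Other initializations.** The delay does not rely on exact symmetry.

**Theorem 3.** *Consider CDT with $\gamma>0$, and fix $0<b<\min\{2\gamma,3/4\}$. There is $C$ such that, from every initialization within distance $R^{-C}$ of an orthogonal start, all cosines between majority classifiers equal $-1/(m-1)+o(1)$ for $1\le t\le\exp\exp(R^b)$.*

If $W(0)$ has independent $\mathcal N(0,1/d)$ entries, then $\mathbb E\|W(0)^TW(0)-I\|^2=O(1/d)$. The theorem then applies with probability $1-o(1)$, provided $d\ge R^{C'}$ and $\|H(0)\|\le R^{-C'}$ for a large constant $C'$.

**Weights and additive adjustments.** The regular simplex is only one of a continuum of long-lived geometries. Consider

$$
\mathcal L=\sum_i\omega_i\log\Big(1+\sum_{c\ne y_i}e^{-M_{ic}+\iota_{ic}}\Big), \tag{8}
$$

with CDT margins, arbitrary weights normalized so that $\omega_i\ge1$, and arbitrary offsets $\iota_{ic}$. This includes the vector-scaling loss of [KPOT21].

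**Theorem 4.** *Fix $\gamma>0$ and a positive definite $m\times m$ matrix $\Gamma$ with unit diagonal and nonpositive off-diagonal entries. For every loss (8), there is a nonempty open set of initializations from which all majority pairs satisfy*

$$
|\cos(w_c(t),w_{c'}(t))-\Gamma_{cc'}|\le C\sqrt{\frac{1+\log\log(e+t)}{\min\{R,\Delta^2\}}}\qquad\text{for all }t\ge0.
$$

*The constant $C$ does not depend on $\omega$ or $\iota$.*

## 5 Concluding Remarks

**Contributions.** The formulas of [BKVT23] give the true limit of gradient flow from the orthogonal start. For square-root LDT they become accurate in polynomial time. For CDT, any guarantee covering this start must allow doubly exponential time, and Thm. 2 gives the sharp exponent.

**Limitations.** We treat unregularized gradient flow on the UFM, with equally many majority and minority classes. We prove nothing about discrete steps, weight decay or deep networks. The results are asymptotic in $R$, so they do not conflict with the agreement reported in [BKVT23] at $R=10$. The threshold $1/12$ and the constant for $\gamma<1/2$ are derived for unit initialization scale. For $\gamma>3/8$, the exponent in Thm. 3 is smaller than that in Thm. 2.

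**Outlook.** It remains to treat Gaussian initialization at fixed width. Weight decay is also worth studying, since it lets the direction move without growth of the norm and so escapes Lemma D.1.

## A Proof of Lemma 1 and Basic Estimates

*Proof of Lemma 1.* The orthogonal start is (3) with $x_j=a=\sigma=1$ and $v_j=b_j=0$. The vectors $f_c$ sum to zero within each group. Hence at a point (3), for $y_i=c$ in group $j$, differentiating the loss gives

$$
\begin{aligned}
-\nabla_{h_i}\mathcal L&=m\delta_c\Big[(p_j+q_j)x_jf_c+(-1)^{j-1}\kappa_jq_ja\frac{u}{\sqrt m}\Big],\\
-\nabla_{w_c}\mathcal L&=N_j\alpha_j(p_j+q_j)v_jf_c+(-\lambda)^{j-1}\Big(\sum_{l=1}^2N_l\beta_lq_lb_l\Big)\frac{u}{\nu\sqrt m}.
\end{aligned}
$$

So the family (3) with $\sigma=1$ is invariant. Comparing coefficients gives $\dot x_j=\dot r_jv_j$ and $\dot v_j=\dot r_jx_j$, with $\dot r_j$ and $\dot b_j$ as in (6), and also $a\dot a=b_1\dot b_1+b_2\dot b_2$. Integration proves the lemma. ∎

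All of $r_j,b_j,a,A_j,B_j,D_j$ are nonnegative and nondecreasing. Also $1\le Z_j\le k$, $\alpha_j\le1$ and $\beta_j\le\sqrt2$. Using $a\,da\ge b_j\,db_j$ and $a^2-b_j^2\ge1$, we obtain

$$
\begin{gathered}
\frac{dA_j}{dr_j}=\sqrt{\alpha_j^2+4A_j^2}=2A_j\coth 2r_j,\qquad \frac{d}{dt}b_j^2=2N_jq_jB_j,\\
\frac{dB_j}{dr_j}\ge\kappa_j\varphi_j\beta_j(a^2+b_j^2)\ge\kappa_j\varphi_j\sqrt{\beta_j^2+4B_j^2}.
\end{gathered} \tag{9}
$$

Put $\Lambda(t)=\ell+K\log(R\ell)$, where $K$ is a sufficiently large constant.

**Lemma A.1.** *For all $t\ge0$ and $j=1,2$:*

*(a) $\min\{A_j,D_j\}\ge\ell-C\log R$.*

*(b) $A_j\le C(\ell+\log R)$.*

*(c) There is $t'\le t$ with $B_j(t')\le\Lambda(t')$ and $b_j(t)^2\le b_j(t')^2+1$.*

*(d) For CDT with $\gamma>0$, $A_2\le B_2$ and $A_2\le\Lambda$.*

*Proof.* (a) Let $\tau=\min\{A_j,D_j\}$. Almost everywhere, $\dot\tau\ge\dot A_j/2\ge N_j\alpha_j^2e^{-\tau}/(2k)$. Hence $e^\tau\ge1+R^{-C}t$.

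(b) Since $D_j\ge A_j/2$, we have $\dot A_j\le R^Ce^{-A_j/3}$. Now integrate.

(c) Let $t'$ be the last time in $[0,t]$ with $B_j\le\Lambda$. The function $Be^{-B/m}$ decreases for $B\ge m$. So on $(t',t]$, part (a) gives

$$
2N_jq_jB_j\le2N_je^{-(m-1)A_j/m}\Lambda e^{-\Lambda/m}\le R^Ce^{-\ell}\Lambda(R\ell)^{-K/m}\le e^{-\ell}\ell^{-2}.
$$

The last expression has integral $1$ over $t\ge0$.

(d) Whenever $A_2=B_2$, including at $t=0$, we have $\kappa_2\varphi_2=\kappa_2/2>1$. Then (9) gives $\dot B_2>\dot A_2$, so $B_2\ge A_2$ at all times. It follows that $p_2+q_2\le2e^{-A_2}$. By (b), $\frac d{dt}e^{A_2}\le R^C\ell$, which gives $A_2\le\Lambda$. ∎

**Lemma A.2.** *At $t=1$, for either loss,*

$$
A_1=\Theta(\log R),\qquad x_1=R^{1/4+o(1)},\qquad b_1=R^{\nu/8+o(1)},\qquad b_2=O(1).
$$

*Proof.* Suppose $A_1(1)\le\frac14\log R$. Then $\dot r_1\ge m\sqrt R\,p_1\ge R^{1/4}/2$ on $[0,1]$, which contradicts $A_1=\sinh(2r_1)/(2\sqrt R)$. With Lemma A.1(b), this proves the first two claims. The last follows from $\frac d{dt}b_2^2\le2mB_2e^{-B_2/m}\le C$.

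Thus $a\le b_1+C$ on $[0,1]$. Also $\varphi_1\le\frac12+\min\{A_1,1\}$ and $dr_1\le dA_1/(2A_1)$. By (7),

$$
\log(b_1(1)+C)\le C+\nu\int\varphi_1\,dr_1\le\tfrac\nu2r_1(1)+O(\log\log R).
$$

Hence $b_1(1)\le R^{\nu/8+o(1)}$. Since $\nu\le\sqrt2$, this gives $B_1=o(1)$, and so $\varphi_1\ge\frac12-o(1)$ on $[0,1]$. Finally, (7) and $a\ge\sqrt{1+b_1^2}$ give $\operatorname{arsinh}b_1(1)\ge(\nu/2-o(1))r_1(1)$. ∎

The two lemmas and the monotonicity of $A_1$ imply

$$
A_1=\Theta(\ell+\log R)=\Theta(\Lambda)\qquad\text{for }t\ge1. \tag{10}
$$

## B Proof of Theorem 2

Here the loss is CDT with $\gamma>0$, so $\beta_2=\nu=1+o(1)$. Define

$$
\zeta=\frac{b_1^2}{\sqrt R\,A_1},\qquad s=\log A_1 .
$$

By Lemma A.2, both $\chi(1)$ and $\zeta(1)$ equal $R^{-1/4+o(1)}$. We work on $J=[1,T_z]$, allowing $T_z=\infty$ for now. On $J$ we have $\chi\le z$. By (7) and (9),

$$
\frac{d\log\zeta}{ds}=\nu\,\varphi_1\tanh(2r_1)\,\frac a{b_1}-1. \tag{11}
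$$

**Step 1: $\zeta$ varies slowly.** On $J$,

$$
B_1\le\nu a^2/\sqrt R\le\nu^3zx_1^2/\sqrt R=(z+o(1))A_1 .
$$

Therefore $1-\varphi_1\le e^{-A_1/C}$. Since $\sinh2r_1=2\sqrt RA_1$, it follows that $\varphi_1\tanh2r_1=1-O(1/A_1)$. So (11) is at least $-Ce^{-s}$, and integration gives

$$
\zeta\ge(1-o(1))\zeta(1)=R^{-1/4+o(1)}. \tag{12}
$$

Apply Lemma A.1(c) with $j=2$. If $t'\le1$, then $b_2(t')=O(1)$. Otherwise $b_2(t')=B_2(t')/(\nu a(t'))\le\Lambda(t')/b_1(t')$. With (10) and (12), this yields

$$
b_2(t)^2\le C+\max_{1\le t'\le t}\frac{\Lambda(t')^2}{b_1(t')^2}\le C+R^{-1/4+o(1)}A_1(t). \tag{13}
$$

On the other hand, $b_1^2\ge R^{1/4-o(1)}A_1$. Hence

$$
a=(1+o(1))b_1,\qquad \chi=(1+o(1))\zeta,\qquad B_1=(1+o(1))\zeta A_1. \tag{14}
$$

Expanding $\nu=\sqrt{1+\Delta^{-2}}$ and $a/b_1=\sqrt{1+(1+b_2^2)/b_1^2}$ in (11) gives

$$
\frac{d\log\zeta}{ds}=\frac{1+o(1)}2\Big(\frac1{\Delta^2}+\frac{b_2^2}{b_1^2}\Big)+O(1/A_1)=o(1). \tag{15}
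$$

Fix any constant $C_0$. While $\ell\le R^{C_0}$ we have $s=O(\log R)$. So all such times precede $T_z$, and

$$
\zeta=R^{-1/4+o(1)}\qquad\text{for } t\ge1\text{ with }\ell\le R^{C_0}. \tag{16}
$$

**Step 2: The majority margin.** Let

$$
\tilde D=\frac{(m-1)A_1+b_1^2/\sqrt R}{m}=\frac{m-1+\zeta}{m}A_1 .
$$

On $J$ we have $\tilde D\le D_1\le A_1$, so $p_1,q_1\le e^{-\tilde D}$. By (9), $B_1\le A_1$ and Lemma A.1(b), we get $\frac d{dt}e^{\tilde D}\le R^C\ell$. Also $e^{\tilde D(1)}\le R^C$. These constants do not depend on $K$, so

$$
\tilde D\le\Lambda\quad\text{on }J. \tag{17}
$$

By (14), $\tilde D=(1+o(1))D_1$. Lemma A.1(a) then shows that $\tilde D$, $\Lambda$ and $\ell$ agree up to factors $1+o(1)$ when $\ell\ge R$.

**Step 3: The value of $b_2$.** Let

$$
\Psi=\frac{\tilde D^2}{b_1^2}=\frac{(m-1+\zeta)^2A_1}{m^2\sqrt R\,\zeta}.
$$

By (15), $d\log\Psi/ds=1+o(1)$, so $\Psi$ increases on $J$. Take $t\in J$ with $\ell\ge R^3$. Then $\Psi(t)\ge R^2$.

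In the maximum in (13), times with $\ell(t')\le R$ contribute at most $R$. By Step 2, the other times contribute at most $(1+o(1))\Psi(t)$. Thus $b_2^2\le(1+o(1))\Psi$.

Conversely, Lemma A.1(a,d) gives $B_2\ge(1-o(1))\ell$. Hence $b_2^2=B_2^2/(\nu a)^2\ge(1-o(1))\Psi$. Substituting into (15), we find for $\ell\ge R^3$ that

$$
\frac{d\log\zeta}{ds}=\frac{1+o(1)}2\left[\frac1{\Delta^2}+\frac{(m-1+\zeta)^2}{m^2R\,\zeta^2}\right]. \tag{18}
$$

The term $O(1/A_1)=O(R^{-3})$ has been absorbed, because the bracket is at least $1/R$.

**Step 4: Integration.** Since $s\to\infty$ with $t$, (18) forces $T_z<\infty$. By (10), $s(T_z)=\log\log T_z+O(1)$. Using (14) and (16) for the endpoints,

$$
\log\log T_z=O(\log R)+(1+o(1))\int_{\zeta_0}^{z+o(1)}\frac{2\zeta\,d\zeta}{\zeta^2/\Delta^2+(m-1+\zeta)^2/(m^2R)},
$$

where $\zeta_0=R^{-1/4+o(1)}$. For $\gamma\ge1/2$, factor out $R$ and apply dominated convergence.

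For $\gamma<1/2$, note that $(m-1+\zeta)^2/m^2\in[\frac14,1]$. Replacing it by either endpoint $\rho$ turns the integral into

$$
\Delta^2\log\frac{z^2+o(1)}{\zeta_0^2+\rho\Delta^2/R}=\big(\min\{\tfrac12,1-2\gamma\}+o(1)\big)R^{2\gamma}\log R. \qquad∎
$$

*Proof of Corollary 2.1.* By Thm. 2, the stated times precede $T_{1/2}$. Since $\gamma<1/4$, (12) bounds the bracket in (18) by $2\Delta^{-2}$. Together with (16), this gives $\zeta=R^{-1/4+o(1)}$ throughout.

For $t\ge R^C$, Lemma A.1 gives $A_1,A_2=\Theta(\ell)$. So $x_2^2=\Theta(\Delta\ell)$ and $a^2=R^{1/4+o(1)}\ell$. By (3), the minority cosine is $(\chi'-1)/(\chi'+m-1)$, where

$$
\chi'=\frac{a^2/\Delta^2+1}{\nu^2x_2^2}=R^{1/4-3\gamma+o(1)}+o(1). \qquad∎
$$

## C Proof of Theorem 1

Fix $\varepsilon\le1/4$. Set

$$
\eta=\min\{\tfrac12,\kappa_1-1,\kappa_2-1\},\qquad A_0=\frac{4m}{\eta\varepsilon},\qquad \Omega=\frac{\max_j\beta_j}{\min_j\beta_j}\le R^C.
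$$

The constants in $O(\varepsilon)$ below are absolute, so it suffices to bound $S_{O(\varepsilon)}$ from above.

**Lemma C.1.** *If $A_j\ge A_0$ and $B_j\le(1-\varepsilon)A_j$, then $d\log(B_j/A_j)\ge\frac\eta3\,d\log A_j$. In particular, once $A_j\ge A_0$ and $B_j\ge(1-\varepsilon)A_j$ both hold, they hold forever.*

*Proof.* The hypotheses give $\varphi_j\ge1-e^{-4/\eta}\ge1-\eta/4$ and $\coth2r_j\le1+1/(8A_j^2)\le1+\eta/4$. By (9),

$$
\frac{d\log B_j}{d\log A_j}\ge\frac{(1+\eta)(1-\eta/4)}{1+\eta/4}\ge1+\frac\eta3. \qquad∎
$$

**Lemma C.2.** *Let $\ell_1\ge\log R$. Suppose $B_j\ge(1-\varepsilon)A_j$ for both $j$ whenever $\ell\ge\ell_1$. Then $\theta(t)$ is $O(\varepsilon)$-close whenever $\ell\ge C\Omega\ell_1$.*

*Proof.* For $\ell\ge\ell_1$ we have $D_j\ge(1-\varepsilon)A_j$. By (9) and Lemma A.1(b), $e^{(1-\varepsilon)A_j}\le e^{C\ell_1}+R^Ct\ell$. Combine this with Lemma A.1(a). For a suitable $\ell_2=C\ell_1\ge1/\varepsilon^2$ and all $\ell\ge\ell_2$,

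$$
A_j=(1+O(\varepsilon))\ell,\qquad B_j\ge(1-2\varepsilon)\ell,\qquad\Lambda\le(1+\varepsilon)\ell .
$$

Since $a^4\ge\sum_jB_j^2/\beta_j^2$, we also have $a^2\ge(1-2\varepsilon)\ell a_*^2$ at these times.

Now let $\ell\ge2\Omega\ell_2$. Then $\ell b_j^{*2}\ge\sqrt2\,\ell_2/\beta_j\ge\ell_2$. Take $t'$ from Lemma A.1(c). There are two cases.

- If $\ell(t')\ge\ell_2$, then $b_j(t')\le\Lambda(t')/(\beta_ja(t'))\le(1+O(\varepsilon))\sqrt\ell\,b_j^*$.
- Otherwise, $b_j\le a$ gives $b_j(t')^2\le\Lambda(t')/\beta_j\le(1+\varepsilon)\ell_2/\beta_j\le\ell b_j^{*2}$.

In both cases $b_j(t)\le(1+O(\varepsilon))\sqrt\ell\,b_j^*$. Since $b_1^{*2}+b_2^{*2}=a_*^2$, it follows that $a=(1+O(\varepsilon))\sqrt\ell\,a_*$. The identity $b_j=B_j/(\beta_ja)$ then gives the matching lower bound on $b_j$.

Finally, $x_jv_j=A_j/\alpha_j$ and $x_j^2-v_j^2=1$ give $x_j,v_j=(1+O(\varepsilon))\sqrt{\ell/\alpha_j}$. The summands in each column of (3) are orthogonal. The $u'$ term has norm at most $1$, while $\|\sqrt\ell\,w_c^*\|^2\ge\ell/2$. So each column of $\theta/\sqrt\ell$ is within relative error $O(\varepsilon)$ of that of $\theta^*$. ∎

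**Upper bound for LDT and CE.** Here $\eta=\sqrt2-1$, so $A_0$ is a constant. By Lemma A.1, there is $t_0=R^C$ at which $A_1,A_2=\Theta(\log R)$.

If $B_j(t_0)\le1$, then $\kappa_j\varphi_j\ge\sqrt2/(1+e^{1/2})>1/2$ on $[0,t_0]$. In that case (7) gives $b_j(t_0)\ge r_j(t_0)/2\ge1$. So in all cases $B_j/A_j\ge R^{-C}$ at $t_0$. By Lemma C.1, the ratio reaches $1-\varepsilon$ before $A_j$ exceeds some $R^C$. Lemma C.2 applies with $\ell_1\le R^C$.

**LDT with $\gamma=1/2$.** Let $t_a$ be the time at which $A_2=A_0$. We have $r_2(1)=o(1)$ and $r_2(t_a)\ge\frac14\log R$. Suppose $B_2(t_a)\le1$. As above, $db_2/dr_2\ge\frac12\sqrt{b_1(1)^2+b_2^2}$ on $[1,t_a]$. By Lemma A.2,

$$
b_2(t_a)\ge b_1(1)R^{1/8-o(1)}=R^{(\sqrt2+1)/8-o(1)}.
$$

Then $B_2(t_a)\ge b_2(t_a)^2/\sqrt R\to\infty$, a contradiction. So $B_2/A_2\ge1/A_0$ at $t_a$. By Lemma C.1, $B_2\ge(1-\varepsilon)A_2$ once $A_2$ exceeds a constant.

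At $t_0$ we therefore have $a^2\ge B_2/\beta_2\ge\sqrt RA_1/C$. While $A_1$ doubles from its value at $t_0$, $r_1$ increases by at least $1/4$. Either $B_1\ge A_1$ at some moment of this interval, or $\varphi_1\ge1/2$ throughout and $b_1\ge a(t_0)/8$ at its end. In both cases $B_1/A_1\ge1/C$ at its end.

By Lemma C.1, the hypothesis of Lemma C.2 holds with $\ell_1=O(\log R)$. Since $\Omega=1$, this proves (i).

**Lower bound for CE.** Let $t=\exp(R^{1/6})$. By Lemma A.2, $\Lambda(t)/b_1(1)=R^{1/6-\sqrt2/8+o(1)}=o(1)$. Lemma A.1(c) then gives $b_2(t)=O(1)$.

So $d\log(b_1+C)\le\sqrt2\,dr_1$ on $[1,t]$. By (10), $r_1$ increases there by $(\frac1{12}+o(1))\log R$. Hence

$$
a/x_1\le R^{\sqrt2/8-1/4+(\sqrt2-1)/12+o(1)}=o(1).
$$

Thus $\chi(t)=o(1)$, whereas $\chi\to2^{-3/2}$ at $\theta^*$. By (5), $\theta(t)$ is not $\varepsilon$-close for small $\varepsilon$. This proves (ii).

**CDT.** At $T_{1/2}$ the majority cosine is $-1/(k-1)$, whereas at $\theta^*$ it is $o(1)$. So $S_\varepsilon\ge T_{1/2}$ for small $\varepsilon$.

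For the upper bound, take $z=1-\varepsilon/2$. At $T_z$, (14) gives $B_1\ge(1-\varepsilon)A_1$. Also $A_1\ge A_0$ there, because $A_0\le R^C$. By Lemmas C.1 and A.1(d), Lemma C.2 applies with $\ell_1=\ell(T_z)$. Therefore

$$
\log\log S_{O(\varepsilon)}\le\log\log T_z+O(\log R),
$$

and Thm. 2 proves (iii). ∎

## D Proofs of Theorems 3 and 4

Both proofs use the fact that a flow with nearly optimal margin can turn only slowly. For a loss (8), define

$$
\tau=\log(1/\mathcal L)-\|\iota\|_\infty-2,\qquad E=\log\frac{\|\theta\|^2}{2\mathrm p_*\tau},\qquad\hat\theta=\frac{\theta}{\|\theta\|}.
$$

**Lemma D.1.** *If $\tau(t_0)\ge4\log(16\mathrm p_*)$ and $E(t_0)\le1$, then for all $t\ge t_0$,*

$$
\|\hat\theta(t)-\hat\theta(t_0)\|^2\le\tfrac14E(t_0)\log(2\ell(t)).
$$

*Proof.* The function $\tau$ increases along the flow. Let $L_i\le\mathcal L$ be the unweighted loss of example $i$, and let $P_{ic}$ be its softmax probabilities. From $e^{-M_{ic}+\iota_{ic}}\le e^{\mathcal L}-1\le e\mathcal L$ we get $M_{ic}\ge\tau+1$. So $\theta/\sqrt\tau$ is feasible in (2), and $E\ge0$.

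We have $\sum_{c\ne y_i}P_{ic}=1-e^{-L_i}\in[(1-\mathcal L)L_i,L_i]$. The margins are homogeneous of degree two, so

$$
\langle\theta,\dot\theta\rangle=2\sum_i\omega_i\sum_{c\ne y_i}P_{ic}M_{ic}\ge2\mathcal L(1-\mathcal L)(\tau+1)\ge2\mathcal L\tau .
$$

Let $\varrho=\log\|\theta\|$ and $V=\|d\hat\theta/dt\|$. Since $\dot\tau=\|\dot\theta\|^2/\mathcal L$,

$$
\frac{\dot\tau}{\tau}\ge\frac{2\|\dot\theta\|^2}{\langle\theta,\dot\theta\rangle}=2\dot\varrho+\frac{2V^2}{\dot\varrho}.
$$

Equivalently, $-\dot E\ge2V^2/\dot\varrho$. In particular $E$ is nonincreasing. By Cauchy–Schwarz,

$$
\Big(\int_{t_0}^tV\Big)^2\le\tfrac12E(t_0)\big(\varrho(t)-\varrho(t_0)\big)\le\tfrac14E(t_0)\log\frac{\tau(t)}{\tau(t_0)}.
$$

Finally, $\|\nabla M_{ic}\|^2\le2\|\theta\|^2$. Hence $\dot\tau\le2\mathcal L\|\theta\|^2\le4e\,\mathrm p_*\tau e^{-\tau}\le e^{-\tau/2}$. This gives $\tau(t)\le\tau(t_0)+2\log(1+t)\le2\ell(t)\tau(t_0)$. ∎

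Put $\mathrm p_0=m\sqrt R+(m-1)\Delta$. For CDT, Prop. 1 gives $a_*^2=\sqrt{R+1}/\nu$. Therefore

$$
\mathrm p_0-\mathrm p_*\le\frac{\sqrt R}{2\Delta^2}. \tag{19}
$$

*Proof of Theorem 3.* Let $\theta$ be the flow from the orthogonal start and $\theta'$ the perturbed flow. Define $t_1$ by $\ell(t_1)=R^{3+\gamma}$. On $[1,t_1]$, (14) and (16) give $\chi=o(1)$. Also $\|\theta\|\le R^C$ up to time $t_1$.

*Up to time $t_1$.* Write $Z=W^TH$ and $G=\nabla_Z\mathcal L$. By (6),

$$
\|G\|\le C\big(\sqrt R(p_1+q_1)+(p_2+q_2)/\Delta+q_2\big)\le C\frac d{dt}\big(r_1+r_2+\operatorname{arsinh}b_2\big).
$$

So $\int_0^{t_1}\|G\|\,dt=O(\log R)$. Expanding the bilinear map $Z$ gives

$$
\frac12\frac d{dt}\|\theta'-\theta\|^2=-\langle G'-G,Z'-Z\rangle-\big\langle G'+G,(W'-W)^T(H'-H)\big\rangle .
$$

The first term on the right is nonpositive, because $\mathcal L$ is convex in $Z$. While the margins of the two flows differ by at most $1$, their softmax probabilities differ by a factor at most $e^2$. Then $\|G'\|\le e^2\|G\|$, and Grönwall's inequality gives

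$$
\|\theta'(t)-\theta(t)\|\le R^{C_1}\|\theta'(0)-\theta(0)\|.
$$

Choose the constant in the theorem large enough. By continuity, the parameters, margins and squared norms of the two flows then differ by $o(1)$ on all of $[0,t_1]$. This proves the claim up to $t_1$.

*After time $t_1$.* By Lemma 1, (13), (17) and Lemma A.1(d), at $t_1$ we have

$$
\tfrac12\|\theta\|^2\le m\sqrt R\,\tilde D+(m-1)\Delta A_2+b_2^2+k\le\Lambda\big(\mathrm p_0+R^{-1/4+o(1)}\big).
$$

Lemma A.1(a) gives $\tau\ge\ell-C\log R$ at $t_1$ for both flows. With (19), the perturbed flow therefore satisfies

$$
E(t_1)\le\frac{\sqrt R}{\mathrm p_*}\big(R^{-2\gamma}+R^{-3/4+o(1)}\big).
$$

Each majority classifier in $\hat\theta'(t_1)$ has squared norm at least $\sqrt R/(C\mathrm p_*)$. By Lemma D.1, its squared relative displacement up to time $\exp\exp(R^b)$ is at most $CR^b(R^{-2\gamma}+R^{-3/4+o(1)})=o(1)$. ∎

*Proof of Theorem 4.* Choose $g_1,\dots,g_m$ in the span of $e_1,\dots,e_m$ (the majority coordinates) with Gram matrix $\Gamma$. Let $\xi$ in the same span satisfy $g_c^T\xi=1$ for all $c$. Define $\theta_\Gamma$ as follows, where $y_i=c$:

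$$
\begin{aligned}
\text{majority: }\ &w_c=R^{1/4}g_c,&&h_i=R^{-1/4}g_c,\\
\text{minority: }\ &w_c=\sqrt\Delta f_c,&&h_i=\sqrt\Delta f_c-R^{-1/4}\xi/m .
\end{aligned}
$$

The margins between majority classes are $1-\Gamma_{cc'}\ge1$, and all other margins equal $1$. Moreover,

$$
\tfrac12\|\theta_\Gamma\|^2=\mathrm p_0+\frac{\|\xi\|^2}{2m\sqrt R}.
$$

At the point $L\theta_\Gamma$, the ratio $\tau/L^2$ tends to $1$ as $L\to\infty$, for any $\omega$ and $\iota$. Take $L$ large. By (19), the hypotheses of Lemma D.1 hold at $t_0=0$ on a neighborhood of $L\theta_\Gamma$, with

$$
E(0)\le\frac{C\sqrt R}{\mathrm p_*\min\{R,\Delta^2\}}.
$$

Shrink the neighborhood so that the initial majority cosines are within $1/R$ of $\Gamma$, and each majority classifier in $\hat\theta(0)$ has squared norm at least $\sqrt R/(C\mathrm p_*)$. Lemma D.1 bounds its squared relative displacement by $C\log(2\ell(t))/\min\{R,\Delta^2\}$. The bound on the cosines follows. ∎
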